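# THE PRICE OF CONTINUITY IN CONFORMAL VARIABLE FIXING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how often a continuous predictor for variable fixing must either exclude every near-optimal solution or leave more than $k$ binary variables to the solver. For mixed-integer linear programs with $p$ parameters, the best $L$-Lipschitz predictor that tolerates a fixed error in its rounding threshold fails with probability of order exactly $L^{-j}$. The exponent $j$ is always an integer between $1$ and $p$, unless failures can be eliminated. The same law holds for arbitrary continuous objectives at all but $p+1$ optimality tolerances. For generic affine costs and small tolerances, we compute $j$ from the faces of the integer hull and give one predictor that attains it for every $k$. At a fixed tolerance, the exponent is uncomputable. With only two parameters, no algorithm can distinguish families in which two free variables always suffice from families in which every valid continuous predictor must sometimes free a seventh of the binary variables.

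**Keywords:** Variable fixing; conformal prediction; parametric optimization; topological obstructions; undecidability.

## 1 INTRODUCTION

Controllers, planners, and power-system operators solve long sequences of similar mixed-integer programs. They can save time by predicting most binary variables from the problem data and optimizing over the rest (Nair et al., 2020; Park et al., 2024). The saving depends on how many variables are left free.

One direction selects an assignment from a stored list (Bertsimas & Stellato, 2022). Another predicts a number in $[0,1]$ for each variable and fixes the variable when that number is far from $1/2$. Anonymous (2026) calibrate the rounding threshold by conformal prediction, so that a near-optimal solution survives with probability at least $1-\alpha$. Their guarantee holds for any predictor and places no bound on the number of free variables. They separately study which lists of partial assignments cover a family, without asking whether a predictor can produce them.

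We are interested in the gap between these two objects. A neural network is continuous, so it cannot move a variable from zero to one without freeing it on the way. It may hope to switch variables one at a time, passing through near-optimal solutions. *How many variables does continuity force it to free at once, and how often?* Appendix A discusses earlier work and the ideas we borrow.

### 1.1 Contributions

- *An integer power law.* We prove matching upper and lower bounds on the failure probability of Lipschitz predictors, and show that the exponent is an integer. The lower bound applies to every architecture and calibration rule.
- *Exact exponents for varying costs.* We give a formula for the exponent and a predictor attaining it. We also find the exact worst-case number of free variables. For matroids it is at most $2p$, whatever the problem size.
- *Undecidability.* Anonymous (2026) prove that jointly minimizing the size of a cover and its number of free variables is NP-hard, although the second quantity alone can always be made zero. Under continuity, we prove that this quantity alone cannot be computed, or approximated within any constant factor.

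## 2 Continuous predictors for variable fixing

We first recall the framework of Anonymous (2026) and define the failure probability. We then state the power law, evaluate its exponent, and show that no general evaluation procedure exists.

### 2.1 Parametric mixed-integer programs

Let $\Theta\subset\mathbf R^p$ be a finite union of $p$-dimensional polytopes. Let $\mathbf Q$ have a density on $\Theta$ that is bounded above and away from zero. We consider

$$z^\star(\theta)=\min_{x\in X(\theta)}f_\theta(x),\qquad X(\theta)=\{x\in\mathbf R^n\mid Ax\le b+B\theta,\ \ x_1,\dots,x_I\in\{0,1\}\}.$$

We assume that each $X(\theta)$ is nonempty and bounded, and that $f_\theta(x)$ is jointly continuous. A feasible $x$ is *$\epsilon$-optimal* if $f_\theta(x)-z^\star(\theta)\le\epsilon(|z^\star(\theta)|+1)$.

A *cost family* has $B=0$ and $f_\theta(x)=c(\theta)^Tx$. A family is *linear* if it is a cost family with $c(\theta)=c_0+C\theta$, or if its objective is a fixed linear function.

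### 2.2 Integer strategies

A *strategy* is a vector $s\in\{0,1,?\}^I$, and $|s|_?$ counts its free entries, marked by ?. It is *pure* if $|s|_?=0$. A point $x$ is *compatible* with $s$ if it matches all fixed entries. The strategy is *$\epsilon$-valid* at $\theta$ if some $\epsilon$-optimal point is compatible with it. A strategy *relaxes* $s$ if it arises by freeing zero or more entries of $s$. Relaxation preserves validity.

For $y\in[0,1]^I$ and $\delta\ge0$, the strategy $\lceil y\rfloor_\delta$ frees entry $i$ if $|y_i-1/2|\le\delta$ and otherwise rounds it. Directly from this definition,

$$\|y-y'\|_\infty\le\gamma\quad\Longrightarrow\quad\lceil y'\rfloor_{\delta+\gamma}\ \text{ relaxes }\ \lceil y\rfloor_\delta.\tag{1}$$

A *predictor* is a continuous map $h:\Theta\to[0,1]^I$. Lipschitz constants refer to the Euclidean norm on $\Theta$ and the maximum norm on outputs. We write $\operatorname{frac}(y)$ for the number of entries of $y$ in $(0,1)$.

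**Definition 2.1** (Continuous budget)**.** The number $k^\star$ is the least $k$ for which some predictor $h$ and threshold $\delta$ give an $\epsilon$-valid strategy with at most $k$ free entries at every $\theta\in\Theta$.

### 2.3 Failure probabilities and guarantees

Below the budget $k^\star$, some instances must fail. To measure how many, we need a margin. At a single exact threshold, a predictor can encode its decisions in arbitrarily small deviations from $1/2$, which makes a Lipschitz bound meaningless. The ratio of Lipschitz constant to margin is also the quantity that enters generalization bounds (Bartlett et al., 2017).

**Definition 2.2** (Serving)**.** A *window* is an interval $[\delta,\delta']$ with $0\le\delta<\delta'<1/2$. Given a budget $k$, the predictor $h$ *serves* $\theta$ on this window if

$$\lceil h(\theta)\rfloor_\delta\text{ is }\epsilon\text{-valid}\qquad\text{and}\qquad|\lceil h(\theta)\rfloor_{\delta'}|_?\le k.$$

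We write $R_k(h;\delta,\delta')$ for the probability that $\theta\sim\mathbf Q$ is not served. We call $h$ *safe* if $\lceil h(\theta)\rfloor_0$ is $\epsilon$-valid almost surely.

Thus $\theta$ is served when every threshold in the window gives a valid strategy within budget.

**Definition 2.3** (Fixing exponent)**.** A family has *fixing exponent* $j_k=j<\infty$ if there are $a,a',L_0>0$ such that, for all $L\ge L_0$:

(i) every $L$-Lipschitz predictor and every window satisfy $R_k(h;\delta,\delta')\ge a\,((\delta'-\delta)/L)^j$;

(ii) some safe $L$-Lipschitz predictor satisfies $\mathbf P(\operatorname{frac}(h(\theta))>k)\le a'L^{-j}$.

We set $j_k=\infty$ if (ii) holds with right-hand side zero, and then regard (i) as vacuous.

The predictor in (ii) has $R_k\le a'L^{-j}$ on every window. The two bounds therefore match, and the exponent is unique when it exists. We prove the following theorem in Appendix B.2.

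**Theorem 2.1.** *Fix a budget $k\ge0$. Every linear family has a fixing exponent*

$$j_k\in\{1,2,\dots,p,\infty\}$$

*at every tolerance $\epsilon\ge0$. The same holds for every family of Section 2.1, except at no more than $p+1$ values of $\epsilon$.*

The exponent is the codimension of the thinnest set near which the failures can be concentrated. For $j_k=1$ they form walls in parameter space, and for $j_k=p$ they can be confined near finitely many points. Section 3 shows that every value occurs and that exceptional tolerances exist. We prove the following corollary in Appendix B.3.

**Corollary 2.1.1.** *Suppose $j_k<\infty$, and let $h$ be $L$-Lipschitz with $L\ge L_0$. Let $\hat\delta$ be a random threshold, independent of $\theta\sim\mathbf Q$, such that $\lceil h(\theta)\rfloor_{\hat\delta}$ is $\epsilon$-valid with probability at least $1-\alpha$. Then, for every $\gamma\in(0,1/2)$,*

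$$\alpha+\mathbf P\big(|\lceil h(\theta)\rfloor_{\hat\delta+\gamma}|_?>k\big)\ge a(\gamma/L)^{j_k}.$$

This applies to the conformal threshold of Anonymous (2026). For the predictor in (ii), their calibration returns $\hat\delta=0$ almost surely, and the miscoverage is zero. Accepting miscoverage thus cannot improve the exponent of the total failure probability.

### 2.4 Exact exponents for varying costs

In a cost family the feasible set $X$ is fixed, and $P=\operatorname{conv}X$ is a polytope. For a face $F$, let $\operatorname{lin}F$ be its direction space. Its *width* $\omega(F)$ is the number of binary variables that are not constant on $F$. Let $F(\theta)$ be the face minimizing $c(\theta)^Tx$, and call these faces *optimal*.

**Definition 2.4** (Regularity)**.** A cost family with $c(\theta)=c_0+C\theta$ is *regular* if every optimal face $F$ equals $F(\theta)$ for some interior point $\theta$ of $\Theta$, and $C^T$ is injective on $\operatorname{lin}F$.

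Let $z_i^0(\theta)$ and $z_i^1(\theta)$ be the optimal values with $x_i$ fixed to zero and to one, with value $+\infty$ in case of infeasibility. For $\eta>0$, define

$$h_i^\eta(\theta)=\operatorname{clip}_{[0,1]}\left(\frac12+\frac{z_i^0(\theta)-z_i^1(\theta)}{2\eta}\right).\tag{2}$$

We prove the following theorem in Appendix B.4.

**Theorem 2.2.** *For fixed $X$, $C$, and $\Theta$, almost every $c_0$ gives a regular family. For a regular family there is $\epsilon_0>0$ such that, for all $\epsilon\in[0,\epsilon_0]$ and all $k$,*

$$j_k=\min\{\dim F(\theta)\mid\theta\in\Theta,\ \omega(F(\theta))>k\},\tag{3}$$

*where $\min\emptyset=\infty$. The predictor (2), with $\eta$ proportional to $1/L$, attains these exponents for all $k$ simultaneously.*

This suggests training on the clipped value differences (2) in place of binary labels. It also determines the worst case of $k^\star$, as we prove in Appendix B.5.

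**Corollary 2.2.1.** *Fix $X$ and $\Theta$. The maximum of $k^\star$ over all continuous cost maps and all $\epsilon>0$ equals*

$$\omega_p=\max\{\omega(F)\mid F\text{ is a face of }P,\ \dim F\le p\}.$$

*If $X$ consists of the bases of a matroid, then $\omega_p\le2p$.*

For example, a spanning-tree family with three cost parameters never needs more than six free edges, for any graph and any positive tolerance.

### 2.5 Computing the number of free variables

Formula (3) is local, because a very small tolerance offers no detour around an optimal face. At a fixed tolerance detours exist, and choosing them consistently is a global problem. We prove the following theorem in Appendix B.6.

**Theorem 2.3.** *There is a constant $I_0$ with the following property. Fix $I\ge I_0$ and a rational $\epsilon>0$. Consider linear cost families with rational data, $\Theta=[-1,1]^2$, $I$ binary variables, and three continuous variables. No algorithm distinguishes the cases*

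*(a) $k^\star\le2$, and $j_k=\infty$ for all $k\ge2$;*

*(b) $k^\star>I/7$, and $j_k=2$ for all $1\le k\le I/7$.*

Our hard families are easy for a discontinuous rule: a linear multiclass classifier selects an optimal pure strategy at every parameter. The next corollary, proved in Appendix B.7, therefore separates the two directions described in the introduction.

**Corollary 2.3.1.** *In case (a), some ReLU network with sigmoid outputs, together with some threshold, gives an $\epsilon$-valid strategy with at most two free entries at every $\theta$. No computable function of the input length bounds the size of the smallest such network.*

## 3 Examples

**Standard feasible sets.** In a regular family, every face of an optimal face is optimal (Appendix B.4). Formula (3) then gives Table 1. In the first three rows, one or two additional free variables improve the exponent by one. In the last row, the exponent does not improve until both routes can be freed entirely.

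Table 1: Regular cost families at small tolerance, with $k\ge1$.

| Feasible set | Width of a $d$-face, $d\ge1$ | $j_k$, when finite | $\omega_p$ |
|---|---|---|---|
| $\{0,1\}^I$ | $d$ | $k+1$ | $\min(p,I)$ |
| Choose $r$ of $I$ items, $0<r<I$ | $d+1$ | $k$ | $\min(p+1,I)$ |
| One item from each of $I/2$ pairs | $2d$ | $\lfloor k/2\rfloor+1$ | $\min(2p,I)$ |
| One of two disjoint routes, $I$ arcs in total | $I$ | $1$ | $I$ |

The family $f_\theta(x)=\theta^Tx$ on $\{0,1\}^p$, with $\Theta=[-1,1]^p$, is regular and realizes every exponent in Theorem 2.1.

**An exceptional tolerance.** Take $X=\{0,1\}^2$, $\Theta=[-1,1]^2$, $\epsilon=0$, and

$$f_\theta(x)=(\theta_1^2-\theta_2)x_1-\theta_2x_2.$$

Here $j_1=3/2$. The predictor (2) is safe. It has two fractional entries only if $|\theta_2|<\eta$ and $\theta_1^2<2\eta$, which is a region of area $O(\eta^{3/2})$.

For the lower bound, let $\rho=(\delta'-\delta)/(3L)$ with $L\ge1$, and fix $\theta_1$ with $\theta_1^2\le\rho$. The unique optimum is $(0,0)$ for $\theta_2\in[-\rho,0)$ and $(1,1)$ for $\theta_2\in(\rho,2\rho]$. Suppose a point of each segment is served. Both outputs are then at most $1/2+\delta$ at the first point and at least $1/2-\delta$ at the second. The points are within $3\rho$, so both variables are free at the first point at threshold $\delta'$, a contradiction. Hence one segment is entirely unserved, and the unserved area is at least $2\rho^{3/2}$.

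## 4 Conclusion

We showed that continuity imposes an integer power law on variable fixing. The exponent has a polyhedral formula for generic affine costs at small tolerance, and it is uncomputable in general. The rates are asymptotic in $L$, require a window of positive width, and have constants that depend on the family. They describe the best predictor that exists and do not assert that training finds it.

## A Related literature

**Learning to fix variables.** Nair et al. (2020), Park et al. (2024), and Fritz et al. (2026) use confidence scores to select fixings and measure the reduced problems empirically. Strategies, threshold rounding, and their conformal calibration are taken from Anonymous (2026). Finocchiaro et al. (2025) study surrogate losses for predictors that abstain on individual bits. The value differences in (2) are differences of min-marginals, which Kohli & Torr (2008) use to measure confidence. We know of no earlier matching bounds on how often a continuous predictor must leave many variables free.

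**Continuity and topology.** Tang & Hauser (2019) observe that networks fail near discontinuities of optimal control maps. Meulemans et al. (2017) bound the loss in objective value when combinatorial solutions must change continuously in time. Vander Woude et al. (2022) use Sperner-type arguments to lower bound the number of outputs of a rounding scheme near a point. Our fixed-point step is a variant of the polytopal KKM theorem of Komiya (1994). The sparsity of low-dimensional matroid faces appears in Grandoni et al. (2014).

The proof of Theorem 2.1 adapts generic skeleta and retractions from geometric measure theory and the study of Sobolev maps (Federer & Fleming, 1960; Hang & Lin, 2003; Bousquet et al., 2025). In our setting the permitted outputs vary with $\theta$, so the retraction must preserve validity. The random weights are in the spirit of Mulmuley et al. (1987).

**Undecidability.** Gafni & Koutsoupias (1999) reduce loop contractibility to the solvability of distributed tasks. Franek & Krčál (2014) reduce an undecidable extension problem to robust root finding. We also start from loop contractibility. The new ingredient is an encoding into a linear family with a fixed number of binary variables and a gap of $2$ versus $I/7$.

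## B Proofs

### B.1 Two observations

**Sharpening.** Given a predictor $h$ and a window $[\delta,\delta']$, define

$$g_i(\theta)=\operatorname{sign}\big(h_i(\theta)-\tfrac12\big)\min\left\{1,\frac{(|h_i(\theta)-\frac12|-\delta)_+}{\delta'-\delta}\right\}.\tag{4}$$

This map is continuous, and it is Lipschitz if $h$ is. We have $\lceil(\mathbf1+g)/2\rfloor_0=\lceil h\rfloor_\delta$. At a served point, at most $k$ entries of $g$ lie in $(-1,1)$.

**Lemma B.1.** *If $k^\star\le k<I$, some Lipschitz predictor serves all of $\Theta$ on some window. In particular, (i) holds for no finite exponent.*

*Proof.* Take $h,\delta$ from Definition 2.1. The $(k+1)$st smallest of the numbers $|h_i(\theta)-1/2|$ is continuous and exceeds $\delta$. By compactness it exceeds some $\delta'\in(\delta,1/2)$ everywhere. Let $\gamma=(\delta'-\delta)/3$, and approximate $h$ uniformly within $\gamma$ by a Lipschitz predictor. By (1), this predictor serves every point on $[\delta+\gamma,\delta'-\gamma]$. ■

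### B.2 Theorem 2.1

We first treat an abstract problem. Fix a triangulation of $\Theta$ with vertex set $V$. Call the interiors of its $p$-simplices *cells*, and let $\Theta^\circ$ be their union, which has full measure. A *system* assigns to each cell a set of *admissible* strategies that is closed under relaxation and contains a pure strategy. Definitions 2.2 and 2.3 apply on $\Theta^\circ$, with admissibility in place of validity.

Let $\lambda_v(\theta)$, $v\in V$, be the barycentric coordinates, so that $\theta=\sum_v\lambda_v(\theta)v$. They are piecewise affine and have a common Lipschitz constant $\Lambda$. For $w\in[1,2]^V$ and $0\le m\le p$, define the weighted dual skeleton

$$D_w^m=\{\theta\in\Theta^\circ\mid\textstyle\max_vw_v\lambda_v(\theta)\text{ is attained by at least }p-m+1\text{ vertices}\}.$$

Call level $m$ *clear* if, for some $w$, some Lipschitz predictor serves all of $D_w^m$ on some window. Level $0$ is clear, because $D_w^0$ has one point per cell and we can interpolate admissible pure strategies at these points.

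**Lemma B.2.** *If level $m$ is not clear, then (i) holds with exponent $m$.*

*Proof.* Let $h$ be $L$-Lipschitz with $L\ge1$. Put $R=R_k(h;\delta,\delta')$, $\gamma=(\delta'-\delta)/3$, and $\rho=\gamma/L$. Let $Z\subseteq\Theta^\circ$ be the set not served on $[\delta+\gamma,\delta'-\gamma]$.

*Covering the failures.* Suppose $\theta$ and $\theta'$ lie in one cell, within distance $\rho$. By (1), $\lceil h(\theta)\rfloor_{\delta+\gamma}$ relaxes $\lceil h(\theta')\rfloor_\delta$, and $\lceil h(\theta')\rfloor_{\delta'}$ relaxes $\lceil h(\theta)\rfloor_{\delta'-\gamma}$. Hence, if $\theta\in Z$, then $\theta'$ is not served on $[\delta,\delta']$.

In each cell choose a maximal set of points of $Z$ with pairwise distances greater than $2\rho$, and call them centers. Their $\rho$-balls, intersected with their cells, are disjoint and unserved on $[\delta,\delta']$. Each contains a copy of its cell scaled by a constant multiple of $\rho$, so it has probability at least $a_1\rho^p$ for a constant $a_1>0$. There are therefore at most $R/(a_1\rho^p)$ centers. Every point of $Z$ is within $2\rho$ of a center in its cell.

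*A random skeleton.* Draw $w$ uniformly from $[1,2]^V$ and fix a center $\theta_0$. Suppose $D_w^m$ contains a point $\theta$ of the same cell within $2\rho$ of $\theta_0$. Then a set $J$ of $p-m+1$ vertices of the cell attains $\max_vw_v\lambda_v(\theta)\ge1/(p+1)$. If $2\Lambda\rho\le1/(4p+4)$, it follows that

$$\lambda_v(\theta_0)\ge\frac1{4p+4},\qquad|w_v\lambda_v(\theta_0)-w_u\lambda_u(\theta_0)|\le8\Lambda\rho\qquad(u,v\in J).$$

Given one weight in $J$, each of the other $p-m$ weights is confined to an interval of length $64(p+1)\Lambda\rho$. Summing over $J$, the event has probability at most

$$2^{p+1}\big(64(p+1)\Lambda\rho\big)^{p-m}=:a_2\rho^{p-m}.$$

If $2\Lambda\rho>1/(4p+4)$, this bound exceeds one and holds trivially.

Since level $m$ is not clear, $D_w^m$ meets $Z$ for every $w$. A union bound over centers gives $1\le a_2\rho^{p-m}R/(a_1\rho^p)$. Thus $R\ge(a_1/a_2)\rho^m$. ■

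**Lemma B.3.** *If level $m$ is clear, then (ii) holds with exponent $m+1$ when $m<p$, and with exponent $\infty$ when $m=p$.*

*Proof.* Take a Lipschitz predictor serving $D_w^m$, and let $g$ be its sharpening (4). If $m=p$, then $D_w^m=\Theta^\circ$ and $(\mathbf1+g)/2$ suffices.

Suppose $m<p$. Let $\tau(\theta)$ be the $(p-m+1)$st largest of the numbers $w_v\lambda_v(\theta)$. This function is $2\Lambda$-Lipschitz. For $r\in(0,1]$, define

$$\mu_v(\theta)=\min\left\{\lambda_v(\theta),\frac{\max(\tau(\theta),r)}{w_v}\right\},\qquad\Phi(\theta)=\frac{\sum_v\mu_v(\theta)v}{\sum_v\mu_v(\theta)}.$$

The denominator is at least $r/(p+1)$, so $\Phi$ is $O(1/r)$-Lipschitz. The vectors $\mu$ and $\lambda$ have the same support, so $\Phi$ maps $\Theta$ into $\Theta$ and each cell into itself. If $\theta\in\Theta^\circ$ and $\tau(\theta)\ge r$, then $w_v\mu_v=\min(w_v\lambda_v,\tau)$ attains its maximum at least $p-m+1$ times. Hence $\Phi(\theta)\in D_w^m$.

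Put $\chi=\min\{1,(\tau/r-1)_+\}$ and

$$h(\theta)=\tfrac12\big(\mathbf1+\chi(\theta)\,g(\Phi(\theta))\big).$$

This predictor is $O(1/r)$-Lipschitz. Where $\tau\le r$, it frees every variable. Where $\tau>r$, its strategy at threshold zero is admissible at $\Phi(\theta)$, and hence at $\theta$. So $h$ is safe.

Where $\tau\ge2r$, we have $\operatorname{frac}(h)\le k$. Where $\tau<2r$, at least $m+1$ of the cell's $p+1$ barycentric coordinates are below $2r$. Any $m+1\le p$ of these coordinates extend to an affine coordinate system on the cell, so this event has probability $O(r^{m+1})$. Take $r$ to be a suitable constant times $1/L$. ■

By these lemmas, every system has an exponent. It is the least level that is not clear, or $\infty$ if all levels are clear.

*Proof of Theorem 2.1.* For a pure strategy $s$, let $z^\star(\theta,s)$ be the restricted optimal value. The parameters at which $s$ is feasible form a closed polyhedron. A strategy is valid exactly when it relaxes a valid pure strategy.

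*Linear families.* Each $z^\star(\theta,s)$ is piecewise affine with finitely many polyhedral pieces. Every validity region is therefore a finite Boolean combination of halfspaces. Triangulate $\Theta$ compatibly with their bounding hyperplanes. Validity is then constant on each cell and defines a system.

*General families.* The solution set of a fixed system of linear inequalities is Lipschitz in its right-hand side, in Hausdorff distance, wherever it is nonempty (Hoffman, 1952). Hence $z^\star(\theta,s)$ is continuous on its compact domain in $\Theta$. Triangulate so that the feasible pure strategies are constant on each cell. Their relative gaps

$$\frac{z^\star(\theta,s)-z^\star(\theta)}{|z^\star(\theta)|+1}$$

are then uniformly continuous on that cell.

Given $0\le\epsilon_1<\epsilon_2$, subdivide until each gap varies by less than $\epsilon_2-\epsilon_1$ on each cell. Declare a strategy admissible on a cell if it is $\epsilon_1$-valid somewhere in that cell. On $\Theta^\circ$,

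$$\epsilon_1\text{-valid}\ \Longrightarrow\ \text{admissible}\ \Longrightarrow\ \epsilon_2\text{-valid}.$$

The exponent of this system therefore satisfies (i) at tolerance $\epsilon_1$ and (ii) at tolerance $\epsilon_2$.

For $\epsilon>0$, let $j^-(\epsilon)$ be the largest member of $\{1,\dots,p,\infty\}$ satisfying (ii), and let $j^+(\epsilon)$ be the smallest satisfying (i). Both exist by the preceding argument. Comparing the two bounds gives $j^-(\epsilon)\le j^+(\epsilon)$, and the preceding argument gives

$$j^+(\epsilon_1)\le j^-(\epsilon_2)\qquad(0<\epsilon_1<\epsilon_2).$$

There are only $p+1$ possible values, so $j^-(\epsilon)<j^+(\epsilon)$ for at most $p$ positive tolerances. At every other positive tolerance, the common value is the exponent. Counting $\epsilon=0$ gives at most $p+1$ exceptions. ■

### B.3 Corollary 2.1.1

*Proof.* Condition on $\hat\delta$. If $\hat\delta+\gamma<1/2$, apply (i) to the window $[\hat\delta,\hat\delta+\gamma]$. The conditional probabilities of invalidity and of exceeding the budget sum to at least $a(\gamma/L)^{j_k}$.

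Otherwise all variables are free at $\hat\delta+\gamma$. A finite exponent forces $k<I$, so the budget is exceeded with probability one. Also $1\ge a(\gamma/L)^{j_k}$, by (i) on $[0,\gamma]$. Averaging over $\hat\delta$ proves the claim. ■

### B.4 Theorem 2.2

*Proof.* Every vertex of $P$ belongs to $X$, and the fixings of a strategy cut out a face of $P$. Restricted optima are therefore attained at vertices. We call $f_\theta(x)-z^\star(\theta)$ the *gap* of $x$. Let $j$ be the right-hand side of (3).

*Regularity is generic.* Let $\mathcal N(F)$ be the relatively open cone of costs whose minimizing face is $F$. Its span is $(\operatorname{lin}F)^\perp$. If $C^Td=0$ for some nonzero $d\in\operatorname{lin}F$, then $F$ can be optimal only when $c_0^Td=0$, which is a null condition.

For each polytope $\Theta'$ making up $\Theta$, the face $F$ occurs on $\Theta'$ exactly when $c_0$ lies in the convex set $\mathcal N(F)-C\Theta'$. The relative interior of this set is $\mathcal N(F)-C\operatorname{int}\Theta'$, and its relative boundary is null. There are finitely many faces, so almost every $c_0$ is regular.

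*Faces of optimal faces are optimal.* Let $G$ be a face of $F=F(\theta)$, with $\theta$ interior. By injectivity, every linear functional on $\operatorname{lin}F$ has the form $d\mapsto u^TC^Td$. Choose $u$ so that $(Cu)^Tx$ is minimized over $F$ exactly on $G$. Then $F(\theta+tu)=G$ for small $t>0$.

*Upper bound.* The predictor (2) is $O(1/\eta)$-Lipschitz. If $h_i^\eta>1/2$, every optimum has $x_i=1$, and symmetrically for $h_i^\eta<1/2$. Hence $\lceil h^\eta\rfloor_0$ is $0$-valid everywhere.

Let $W(\theta)$ be the set of vertices with gap less than $\eta$, and let $G(\theta)$ be the smallest face containing it. If $h_i^\eta(\theta)\in(0,1)$, both values of $x_i$ occur in $W(\theta)$. Thus

$$\operatorname{frac}(h^\eta(\theta))\le\omega(G(\theta)).\tag{5}$$

The mean of $W(\theta)$ has gap less than $\eta$ and lies in the relative interior of $G(\theta)$. There are finitely many vertex sets, so $G(\theta)$ contains a relative ball about this mean whose radius $\beta_0>0$ depends only on $P$. Gaps on this ball are nonnegative, which gives

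$$|c(\theta)^Td|\le\eta/\beta_0\qquad\text{for all unit }d\in\operatorname{lin}G(\theta).\tag{6}$$

If a vertex set lies in no optimal face, its largest gap has a positive minimum over $\Theta$. For small $\eta$, each $G(\theta)$ is therefore a face of an optimal face, and so is itself optimal. By (5), exceeding the budget requires $\dim G(\theta)\ge j$, which is impossible if $j=\infty$.

For an optimal face $G$, apply (6) to a basis of $\operatorname{lin}G$. It confines $\{\theta\mid G(\theta)=G\}$ to $\dim G$ slabs of thickness $O(\eta)$, whose normals $C^Td$ are linearly independent. Summing over faces gives probability $O(\eta^j)$.

*Lower bound.* Suppose $j<\infty$. Choose $F=F(\theta_0)$ attaining (3), with $\theta_0$ interior. Let $\bar x$ be the mean of its vertices, and let $E=C^T\operatorname{lin}F$, which has dimension $j\ge1$. Write $\theta=\theta_0+u+v$ with $u\in E$ and $v\in E^\perp$. For $x\in F$,

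$$f_\theta(x)-f_\theta(\bar x)=u^TC^T(x-\bar x).$$

Choose $r,\beta>0$ so that, whenever $\|u\|,\|v\|\le2r$, we have $\theta\in\Theta$ and all vertices outside $F$ have gap at least $2\beta$. The set $C^T(F-\bar x)$ is a neighborhood of zero in $E$. After decreasing $\beta$, we may assume $\min_{x\in F}u^TC^T(x-\bar x)\le-2\beta$ whenever $\|u\|=r$. Every vertex $x$ with gap at most $\beta$ then lies in $F$ and satisfies

$$u^TC^T(x-\bar x)\le-\beta\qquad\text{if }\|u\|=r.\tag{7}$$

Choose $\epsilon_0$ with $\epsilon_0(|z^\star|+1)\le\beta/2$ on $\Theta$. One choice works for all of the finitely many budgets $k<I$.

Let $h$ be $L$-Lipschitz, and put $\rho=(\delta'-\delta)/(2L)$. Take $L_0$ large enough that $\rho\le r$ and gaps change by at most $\beta/2$ over distance $\rho$. Fix $\|v\|\le r$. For $u$ in $U=\{u\in E\mid\|u\|\le r\}$, put

$$s(u)=\lceil h(\theta_0+u+v)\rfloor_{(\delta+\delta')/2}.$$

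Let $Y(u)$ be the set of vertices compatible with $s(u)$ whose gap is at most $\beta$. For each vertex, membership in $Y(u)$ is a closed condition on $u$.

We claim that some $u\in U$ has $Y(u)=\emptyset$ or $|s(u)|_?>k$. Suppose every $Y(u)$ is nonempty, and consider the correspondence

$$(u,x)\ \mapsto\ \operatorname*{argmax}_{u'\in U}\,u'^TC^T(x-\bar x)\ \times\ \operatorname{conv}Y(u).$$

It maps the compact convex set $U\times F$ to itself, has a closed graph, and has nonempty convex values. Every such correspondence has a fixed point (Kakutani, 1941). At a fixed point $(u,x)$ with $x\ne\bar x$, we would have $\|u\|=r$ and $u^TC^T(x-\bar x)>0$, contradicting (7). Hence $\bar x\in\operatorname{conv}Y(u)$.

Each binary variable that is nonconstant on $F$ has $0<\bar x_i<1$. It therefore takes both values on $Y(u)$ and is free in $s(u)$. Thus $|s(u)|_?\ge\omega(F)>k$, proving the claim.

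No parameter within $\rho$ of this point $\theta_0+u+v$ is served. Indeed, by (1), a served parameter would give both a member of $Y(u)$ and $|s(u)|_?\le k$. Each slice with $\|v\|\le r$ thus contains an unserved $j$-dimensional ball of radius $\rho$. Fubini's theorem gives (i). ■

### B.5 Corollary 2.2.1

*Proof. Upper bound.* Approximate $c$ uniformly by a Lipschitz map $\tilde c$. If $\dim G>p$, the projection of $\tilde c(\Theta)$ onto $\operatorname{lin}G$ is compact and null. After adding a small generic constant to $\tilde c$, none of these projections contains zero. Make both changes small enough that optima for $\tilde c$ are $\epsilon$-optimal for $c$.

Now form (2) from $\tilde c$. The proofs of its validity, of (5), and of (6) used neither affinity nor regularity. For small $\eta$, (6) forces $\dim G(\theta)\le p$ everywhere. Then (5) gives $k^\star\le\omega_p$.

*Lower bound.* Let $F$ attain $\omega_p$, and choose $C$ with $C^T$ injective on $\operatorname{lin}F$. Then $(\operatorname{lin}F)^\perp+\operatorname{range}C=\mathbf R^n$. Hence $\mathcal N(F)-C\operatorname{int}\Theta$ has nonempty interior and contains a regular $c_0$. For small $\epsilon>0$, Theorem 2.2 gives $j_k<\infty$ for all $k<\omega_p$. Lemma B.1 yields $k^\star\ge\omega_p$.

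*Matroids.* Every edge of a matroid base polytope is parallel to a difference of two unit vectors (Gelfand et al., 1987). The space $\operatorname{lin}F$ has a basis of edge directions, so $\omega(F)\le2\dim F$. ■

### B.6 Theorem 2.3

*Proof.* Some finitely presented group has an undecidable word problem (Novikov, 1955; Boone, 1959). Triangulating its presentation complex gives a fixed finite two-dimensional simplicial complex $K$ in which contractibility of closed edge paths is undecidable. Number its vertices $1,\dots,d$. Identify its points with the probability vectors $\lambda\in\mathbf R^d$ supported on a simplex.

We represent a binary vector $x$ by the sign vector $\xi=2x-\mathbf1$. Say that $\xi$ *agrees* with $g\in[-1,1]^I$ if $\xi_ig_i\ge0$ for all $i$. This is the same as compatibility of $x$ with $\lceil(\mathbf1+g)/2\rfloor_0$.

*Encoding the complex.* Let $q\ge d$ be a power of two, and set $I_0=42(3q+2)+1$. Take $d$ distinct rows of a Hadamard matrix of order $q$, and extend them periodically to $H_1,\dots,H_d\in\{\pm1\}^I$. For $\lambda\in K$, partition $[0,I]$ into consecutive intervals $J_v(\lambda)$ of lengths $\lambda_vI$. Define the continuous maps

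$$\operatorname{enc}_i(\lambda)=\sum_vH_{v,i}\operatorname{length}\big(J_v(\lambda)\cap[i-1,i]\big),\qquad\operatorname{dec}_u(g)=H_u^Tg/I.$$

At most three intervals have positive length, so there are at most two interior cut points. Hence $\operatorname{enc}(\lambda)$ has at most two entries in $(-1,1)$.

Viewing the $H_v$ as step functions, we have $H_u^T\operatorname{enc}(\lambda)=\sum_v\int_{J_v}H_uH_v$. The term $v=u$ equals $\lambda_uI$. Every other integrand is $q$-periodic with mean zero and modulus one. Therefore

$$\|\operatorname{dec}(\operatorname{enc}(\lambda))-\lambda\|_\infty\le3q/I,\qquad\|\operatorname{dec}(g)-\operatorname{dec}(g')\|_\infty\le\|g-g'\|_1/I.\tag{8}$$

Let $\Xi$ be the set of sign vectors that agree with some $\operatorname{enc}(\lambda)$. Each is within $\ell_1$ distance two of that encoding. The finite set $\Xi$ depends only on $K$ and $I$, so it can be built into the reduction.

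*Encoding the loop.* Given a closed edge path, divide each edge into $I$ equal parts. This gives a cyclic sequence $\lambda^1,\dots,\lambda^T$. Their cut points are integers, so $\xi^t=\operatorname{enc}(\lambda^t)\in\Xi$. Between consecutive points, one cut point crosses one unit interval. There $\operatorname{enc}$ is affine and at most one entry changes.

Choose a rational convex $T$-gon $\Pi\subset\Theta$ with zero in its interior. Write its edges in cyclic order as $e_t\subset\{a_t^T\theta=1\}$, and put $\nu(\theta)=\max_ta_t^T\theta$. Define $\kappa:\partial\Pi\to K$ by sending the midpoint of $e_t$ to $\lambda^t$, sending $e_t\cap e_{t+1}$ to $(\lambda^t+\lambda^{t+1})/2$, and interpolating on half-edges. This parametrizes the given loop. Extend it to $\theta\ne0$ by $\kappa(\theta)=\kappa(\theta/\nu(\theta))$.

On the cone over $e_t$, the vector $\xi^t$ agrees with $\operatorname{enc}(\kappa(\theta))$, which has at most one entry in $(-1,1)$. Moreover, $\kappa(\theta)$ is within $2/I$ of $\lambda^{t-1}$, $\lambda^t$, and $\lambda^{t+1}$ in the maximum norm.

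*The family.* Consider

$$\begin{array}{ll}\text{minimize}&M(y_0-\theta^Ty)\\\text{subject to}&(2x-\mathbf1,\,y)\in\operatorname{conv}\big(\{(\xi^t,a_t)\}_{t=1}^T\cup(\Xi\times\{0\})\big),\\&y_0=1,\quad x\in\{0,1\}^I,\quad y\in\mathbf R^2.\end{array}$$

An inequality description is computable. Choose a rational $M>\epsilon$ such that $a_t^T\theta<1-\epsilon/M$ on $e_s$ whenever $t\notin\{s-1,s,s+1\}$. It can be found by checking the endpoints of the edges.

Sign vectors are extreme points of the cube. The feasible sign vectors are therefore exactly those in $\Xi$, and for a given $\xi$ the variable $y$ ranges over $\operatorname{conv}(\{0\}\cup\{a_t\mid\xi^t=\xi\})$. Hence $z^\star=M(1-\nu)$, and the following hold.

1. On the cone over $e_t$, the vector $\xi^t$ is optimal.
2. Where $\nu\le\epsilon/M$, every member of $\Xi$ is $\epsilon$-valid.
3. On $e_s$ we have $z^\star=0$, and only $\xi^{s-1},\xi^s,\xi^{s+1}$ can be $\epsilon$-valid pure strategies.

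*Contractible loops give (a).* Redefine $\kappa$ on the disk $\{\nu\le\epsilon/M\}$ by a continuous filling in $K$. By properties 1 and 2, the predictor $(\mathbf1+\operatorname{enc}\circ\kappa)/2$ is valid everywhere at threshold zero. It frees at most two entries, so $k^\star\le2$. Theorem 2.1 and Lemma B.1 give $j_k=\infty$ for $2\le k<I$, and the case $k\ge I$ is trivial.

*A budget of $I/7$ forces contractibility.* Suppose $k^\star\le I/7$. Apply Lemma B.1 with $k=k^\star$, and let $g$ be the sharpening (4). At each $\theta$, some $\epsilon$-valid $\xi\in\Xi$ agrees with $g(\theta)$, so $\|g(\theta)-\xi\|_1\le I/7$. By (8), some $\lambda\in K$ satisfies

$$\|\operatorname{dec}(g(\theta))-\lambda\|_\infty\le\frac17+\frac{3q+2}I<\frac16.\tag{9}$$

For any such $\lambda$, the vector $(\operatorname{dec}(g(\theta))-\mathbf1/6)_+$ is supported within the support of $\lambda$. It is nonzero because some entry of $\lambda$ is at least $1/3$. Normalizing it to have sum one gives a continuous map $\Gamma:\Theta\to K$.

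For $\theta\in e_s$, property 3 gives $\xi=\xi^t$ with $t\in\{s-1,s,s+1\}$. By (8) and $\|\lambda^t-\kappa(\theta)\|_\infty\le2/I$, inequality (9) holds with $\lambda=\kappa(\theta)$. Thus $\Gamma(\theta)$ and $\kappa(\theta)$ lie in a common simplex, and linear interpolation is a homotopy between the two loops in $K$. Since $\Gamma$ is defined on all of $\Pi$, the loop $\kappa$ is contractible.

*Noncontractible loops give (b).* We have just shown that $k^\star>I/7$. Fix $1\le k\le I/7$. By Theorem 2.1, $j_k\in\{1,2,\infty\}$.

For a predictor in this family, validity at threshold zero and the bound $\operatorname{frac}(h)\le k$ are closed conditions on $\theta$. If they held almost surely, they would hold everywhere, giving $k^\star\le k$. Hence $j_k\ne\infty$.

The map $\Psi(\theta)=\nu(\theta)\operatorname{enc}(\kappa(\theta))$, with $\Psi(0)=0$, is continuous and piecewise linear. The predictor $\frac12(\mathbf1+\Psi/\max(\nu,r))$ is $O(1/r)$-Lipschitz, and it is safe by property 1. It has at most one fractional entry outside $\{\nu<r\}$, a set of area $O(r^2)$. Hence $j_k\ne1$, and so $j_k=2$.

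An algorithm distinguishing (a) from (b) would therefore decide contractibility in $K$. ■

### B.7 Corollary 2.3.1

*Proof.* In case (a), Lemma B.1 gives a predictor that serves all of $\Theta$ with budget two on some window $[\delta,\delta']$. ReLU networks with sigmoid outputs approximate it uniformly. By (1), any approximation within $(\delta'-\delta)/2$ works at the midpoint threshold.

Thresholding sigmoid outputs symmetrically about $1/2$ is equivalent to thresholding their arguments symmetrically about zero. For a fixed architecture, the existence of weights and a threshold that work at every $\theta$ is thus a first-order sentence over the ordered field of real numbers. Such sentences are decidable (Tarski, 1951). Given a computable size bound, we could test the finitely many architectures below it. Some test would succeed in case (a), and none would in case (b), contradicting Theorem 2.3. ■
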